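\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\err}{err}

\title{Does Inductive Inference Need More Than a Majority Vote?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How does one take a vote among uncountably many candidate laws of nature?
Lu (2024) proved that inductive inference is possible exactly for countable
unions of classes of finite Littlestone dimension, under both adaptive and iid
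observations. That proof builds an optimal learner for each class and a second
algorithm to choose among the learners. We give a self-contained proof that
needs neither. A single explicit weight on sets of hypotheses is additive up to
a factor $3/2$, so a learner who sides with the heavier label loses at least a
quarter of the weight at each error, while the true hypothesis keeps the weight
bounded below. The error bound on the $n$th class, of dimension $d_n$, drops
from $(d_n+n)^2$ to $O(d_n+\log(n+1))$. The same inequality also proves the
agnostic extension, with no appeal to any theorem on expert advice.
\end{abstract}

\section{Introduction}

What should one predict when many theories fit the evidence? An old answer is
to give each theory a prior weight, discard those that have been refuted, and
follow the majority of the rest. Each error at least halves the surviving
weight, and the weight of the true theory is never lost. The number of errors
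is therefore finite, with a bound that depends only on which theory is true.

This argument seems confined to countable classes, since a probability measure
has only countably many atoms. Inductive inference is not so confined. Say that
it is \emph{possible} for a class $\cH$ of binary functions if some learner,
predicting the labels of an infinite stream of observations, makes at most
$m(h)<\infty$ errors whenever the labels come from $h\in\cH$. The main theorem
of Lu \cite{lu24} identifies these classes.

\begin{theorem}[Lu]\label{thm:ind}
Inductive inference is possible for $\cH$ exactly when $\cH$ is a countable
union of classes of finite Littlestone dimension. This holds both for
adaptively chosen observations and for iid observations from an unknown
distribution.
\end{theorem}

\textbf{We show that the majority argument already covers all of these
classes, once the prior is allowed to be only approximately additive.}
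Theorem~\ref{thm:main} is the formal version of Theorem~\ref{thm:ind}. Its
entire proof consists of Lemma~\ref{lem:split} and the argument in
Section~\ref{sec:real}. Section~\ref{sec:agn} treats the agnostic extension,
on which Theorem~\ref{thm:ind} does not depend. Examples and the agnostic
proofs are in the appendix.

\subsection{Our Approach}

Let $\cH=\bigcup_{n\ge1}\cH_n$, where $\cH_n$ has Littlestone dimension $d_n$.
We give a set $V$ of hypotheses the weight
\begin{equation}\label{eq:W}
W(V)=\sum_{n\ge1}\frac{2^{\Ldim(V\cap\cH_n)-d_n}}{(n+1)^2}.
\end{equation}
The total weight is at most $1$, and every single hypothesis has positive
weight. When an observation splits $V$ in two, the parts together weigh at most
$\frac32W(V)$, so the lighter part weighs at most $\frac34W(V)$. The majority
argument needs nothing else. The table compares the two proofs, with numbered
results referring to \cite{lu24}.

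\begin{center}\small
\begin{tabular}{@{}p{0.13\linewidth}p{0.48\linewidth}p{0.30\linewidth}@{}}
\toprule
& Proof in \cite{lu24} & This proof\\
\midrule
Sufficiency
& Analyze the Standard Optimal Algorithm (SOA, Lemma~3). Run one copy and one
error counter per class. Select a copy by penalized error count, and analyze
the selection rule (Theorem~9).
& One majority vote with the weight \eqref{eq:W}.\\[3pt]
Necessity
& Pass from level sets to uniform and then classic learnability (Lemma~8), and
apply Lemma~3. Separately reduce iid to adaptive learnability (Theorem~11).
& One walk down a finite tree, for both settings.\\[3pt]
Error bound & $(d_n+n)^2$ & $2.41\,(d_n+2\log_2(n+1))$\\[3pt]
Agnostic extension
& Build experts from SOA, and combine them by two imported regret theorems for
Follow the Perturbed Leader.
& One potential, using the same inequality in other bases.\\
\bottomrule
\end{tabular}
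\end{center}

\subsection{Related Works}

\paragraph{Inductive inference and learning}
Prediction with a prior on a countable class goes back to Solomonoff
\cite{sol}, and the majority argument above to Barzdin and Freivalds \cite{bf}.
Our proof is that argument with $3/4$ in place of $1/2$.

\paragraph{Online learning}
Two observations of Littlestone \cite{lit} are used and reproved here: a split
leaves at most one part with full dimension, and a shattered tree can be used
to force errors. The closest precedent for \eqref{eq:W} is due to Daniely and
Halbertal \cite{dh}. To learn one class with $k$ labels from bandit feedback,
they maintain a changing finite collection of subclasses $V$ and show that its
\emph{capacity} $\sum_Vk^{2\Ldim(V)}$ shrinks with each error. We take from
them the idea of summing exponentials of dimensions, and normalize the sum so
that it serves as a prior on an infinite union.

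Agnostic learning of a class of finite dimension is due to Ben-David, P\'al and
Shalev-Shwartz \cite{bps}, whose experts Lu combines by the algorithms of
Hutter and Poland \cite{hp}. Our agnostic potential uses the Prod update
\cite{cms}, with learning rates mixed as in \cite{gse,ke}. Like the algorithm
of Attias, Hanneke and Ramaswami \cite{ahr}, it sums over the realizable
labelings of the past observations. Their weights come from simulating a base
learner, and ours come directly from the dimension.

\paragraph{Non-uniform learning}
The framework and the characterization are from \cite{lu24}, in analogy with
non-uniform PAC learning \cite{bi}. We know of no other published proof. The
sequel \cite{lu26}, on the weaker notion of consistency, uses the theorem as a
black box. Lu's selection rule has routine alternatives. One can follow the
first copy of SOA whose class is unrefuted, or run Weighted Majority \cite{lw}
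over all the copies. The latter also gives $O(d_n+\log(n+1))$ errors, so we do
not claim this order of growth as a discovery. Both alternatives keep the two
levels, learners and a rule for combining them, that our proof removes. Our
necessity argument contains no new idea: it merges Lu's level sets and
positive-probability argument with Littlestone's adversary.

\section{Setup}

Fix a domain $\cX$ and a nonempty class $\cH\subseteq\{0,1\}^{\cX}$. In round
$t=1,2,\dots$, Learner sees $x_t\in\cX$, predicts $\hat y_t\in\{0,1\}$, and then
sees the label $y_t$. A deterministic algorithm is an arbitrary map from
$(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ to $\hat y_t$. A randomized algorithm maps
the same data to the probability $p_t\in[0,1]$ of predicting $1$. These
conventions and the notions of learnability below are those of \cite{lu24}.

\subsection{Classic Online Learning}

\begin{definition}[Littlestone dimension]
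Consider a complete binary tree of finite depth in which each internal node
carries a point of $\cX$ and has outgoing edges labeled $0$ and $1$. A class
$V$ \emph{shatters} the tree if, for each root-to-leaf path, some $h\in V$ maps
every point on the path to the label of the edge taken there. Let $\Ldim(V)$ be
the supremum of the depths of the trees shattered by $V$. Thus
$\Ldim(\emptyset)=-\infty$, and $\Ldim(V)\ge0$ for nonempty $V$. We call $V$ a
\emph{Littlestone class} if $\Ldim(V)<\infty$.
\end{definition}

The dimension is monotone under inclusion. Write
$V^{u,b}=\{h\in V:h(u)=b\}$, and set $\beta^{-\infty}=0$ for $\beta>1$.

\begin{lemma}[Splitting]\label{lem:split}
For every Littlestone class $V$, every $u\in\cX$ and every $\beta>1$,
\[
\beta^{\Ldim(V^{u,0})}+\beta^{\Ldim(V^{u,1})}
\le\Bigl(1+\frac1\beta\Bigr)\beta^{\Ldim(V)}.
\]
\end{lemma}

\begin{proof}
Assume $V\ne\emptyset$ and let $d=\Ldim(V)$. Both parts have dimension at most
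$d$. If both shattered trees of depth $d$, then $V$ would shatter the tree of
depth $d+1$ obtained by joining them under the root $u$. So the left side is at
most $\beta^d+\beta^{d-1}$.
\end{proof}

\subsection{Inductive Inference as Non-uniform Online Learning}

For a deterministic algorithm $\cA$, let $\err_{\cA}(h,x)$ be its total number
of errors on the infinite sequence $x=(x_1,x_2,\dots)$ with labels $y_t=h(x_t)$.

\begin{definition}[Non-uniform learnability]
The class $\cH$ is \emph{non-uniform online learnable} if there are a
deterministic $\cA$ and a function $m:\cH\to\mathbb N^+$ with
\[
\err_{\cA}(h,x)\le m(h)\qquad\text{for all $h\in\cH$ and all sequences $x$.}
\]
Given a $\sigma$-algebra on $\cX$, the class is \emph{non-uniform stochastic
online learnable} if there are such $\cA$ and $m$ with
\[
\mathbb P_{x\sim\mu^\infty}\bigl(\err_{\cA}(h,x)\le m(h)\bigr)=1
\qquad\text{for all $h\in\cH$ and all distributions $\mu$ on $\cX$.}
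\]
\end{definition}

The first notion covers adaptive observations, since any adaptive play produces
some sequence $x$.

\subsection{Agnostic Non-uniform Online Learning}

For arbitrary fixed sequences $x$ and $y$, the expected regret of a randomized
algorithm against $h$ is
\[
R_T(h)=\sum_{t=1}^T\bigl(|p_t-y_t|-|h(x_t)-y_t|\bigr).
\]

\begin{definition}[Agnostic learnability]
The class $\cH$ is \emph{agnostic non-uniform online learnable at rate
$r(T)\ge0$} if some algorithm and some $m:\cH\to\mathbb N^+$ satisfy
$R_T(h)\le m(h)\,r(T)$ for all $x$, $y$, $T$ and $h\in\cH$.
\end{definition}

\section{Non-uniform Guarantees in the Realizable Setting}\label{sec:real}

In a decomposition $\cH=\bigcup_{n\ge1}\cH_n$ we may take every $\cH_n$ to be
nonempty, by replacing empty classes with a singleton from $\cH$.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cH=\bigcup_{n\ge1}\cH_n$ with $d_n=\Ldim(\cH_n)$ finite for every $n$.
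\item[(b)] $\cH$ is non-uniform online learnable.
\item[(c)] $\cH$ is non-uniform stochastic online learnable.
\end{enumerate}
Under (a), Algorithm~\ref{alg:vote} makes at most $2.41\,(d_n+2\log_2(n+1))$
errors when the true hypothesis is in $\cH_n$.
\end{theorem}

\begin{algorithm}[H]
\caption{Majority Vote}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Set $V=\cH$, and let $W$ be the weight \eqref{eq:W}.
\FOR{$t=1,2,\dots$}
\STATE On seeing $x_t$, predict the label $b$ with the larger $W(V^{x_t,b})$,
taking $0$ in a tie.
\STATE On seeing $y_t$, replace $V$ by $V^{x_t,y_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
\textbf{(a)$\Rightarrow$(b).}
Apply Lemma~\ref{lem:split} with $\beta=2$ to each $V\cap\cH_n$ and sum, to get
\[
W(V^{x_t,0})+W(V^{x_t,1})\le\tfrac32\,W(V).
\]
The weight $W(V)$ starts at $\sum_{n\ge1}(n+1)^{-2}\le1$ and never increases.
At an error, $V$ is replaced by its lighter part, which weighs at most
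$\frac34W(V)$. The true hypothesis $h\in\cH_n$ stays in $V$, so
$\Ldim(V\cap\cH_n)\ge0$ throughout. Hence, after $M$ errors,
\[
\frac{2^{-d_n}}{(n+1)^2}\le W(V)\le\Bigl(\frac34\Bigr)^M.
\]
Since $1/\log_2(4/3)<2.41$, this is the stated bound, and it does not depend on
$x$.

\textbf{(b)$\Rightarrow$(c).}
A bound that holds for every sequence holds with probability $1$.

\textbf{(c)$\Rightarrow$(a).}
Let $\cA$ and $m$ witness (c). The classes $\cH_n=\{h\in\cH:m(h)\le n\}$ cover
$\cH$. Suppose that $\cH_n$ shatters a tree of depth $D>n$. Walk down from the
root, showing $\cA$ the current point, answering with the opposite of its
prediction, and following the edge with that label. This visits points
$u_1,\dots,u_D$, and some $h\in\cH_n$ agrees with all the answers. So
$\err_{\cA}(h,x)\ge D>m(h)$ for every $x$ that begins with $u_1,\dots,u_D$.
Under $\mu=\frac1D\sum_{i=1}^D\delta_{u_i}$, an iid sequence begins this way
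with probability at least $D^{-D}$, contrary to (c).\footnote{Points need not
be measurable. The measure $\mu^\infty$ is the law of $(u_{I_1},u_{I_2},\dots)$
for iid uniform indices $I_t\in\{1,\dots,D\}$, so every event containing all
sequences with this beginning has probability at least $D^{-D}$.}
Thus $\Ldim(\cH_n)\le n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:ind}.

\section{Non-uniform Guarantees in the Agnostic Setting}\label{sec:agn}

When labels are arbitrary, refuted hypotheses cannot be discarded. We keep both
parts of every split, and so pay the factor $1+1/\beta$ of
Lemma~\ref{lem:split} in every round. A large base $\beta$ makes this
affordable. The result is an explicit form of \cite[Theorem~12]{lu24}, with
$\sqrt{\log n}$ in place of $\log n$.

\begin{theorem}\label{thm:agn}
Let $\cH=\bigcup_{n\ge1}\cH_n$ with every $d_n=\Ldim(\cH_n)$ finite. For all
$x$, $y$, $T$, $n$ and $h\in\cH_n$, Algorithm~\ref{alg:agn} satisfies
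\[
R_T(h)\le6\sqrt{T\bigl((d_n+1)\ln(T+1)+\ln(n+1)\bigr)}.
\]
In particular, $\cH$ is agnostic non-uniform online learnable at rate
$\sqrt{T\ln(T+1)}$.
\end{theorem}

For a string $z\in\{0,1\}^t$, let
$V_z=\{h\in\cH:h(x_s)=z_s\text{ for all }s\le t\}$. For integers $n\ge1$ and
$k\ge2$, define a weight and a gain by
\[
w_{n,k}(z)=\frac{k^{2(\Ldim(V_z\cap\cH_n)-d_n)}}{(n+1)^2\,k^2\,(1+k^{-2})^t},
\qquad
g_k(z)=\prod_{s=1}^t\Bigl(1+\frac{|p_s-y_s|-|z_s-y_s|}{k}\Bigr).
\]
Learner knows the weight after seeing $x_t$, and the gain after seeing $y_t$.
We write $zb$ for the string $z$ followed by the bit $b$.

\begin{algorithm}[H]
\caption{Agnostic Vote}\label{alg:agn}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE On seeing $x_t$, set
$a_b=\sum_{n\ge1}\sum_{k\ge2}\sum_{z\in\{0,1\}^{t-1}}w_{n,k}(zb)\,g_k(z)/k$
for $b=0,1$.
\STATE Predict $1$ with probability $p_t=a_1/(a_0+a_1)$, and then observe $y_t$.
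\ENDFOR
\end{algorithmic}
\end{algorithm}

The converse, which includes \cite[Proposition~13]{lu24}, comes from the same
walk as before.

\begin{proposition}\label{prop:conv}
If $\cH$ is agnostic non-uniform online learnable at some rate $r(T)=o(T)$,
then it is a countable union of Littlestone classes.
\end{proposition}

\section{Discussion}

\paragraph{Summary of Results}
Lu's characterization follows from one splitting inequality and one walk down a
tree. The learner is a majority vote whose only state is the set of unrefuted
hypotheses. The same two tools give the agnostic characterization. We have not
revisited the $\Omega(\sqrt T)$ regret lower bound or the results on
consistency in \cite{lu24}, which are separate from the main theorem.

\paragraph{Philosophical Interpretations}
An open-minded reasoner would like to give every candidate law positive
credence. If credence must be additive, only countably many laws can be
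entertained. If it need only be additive up to a factor $3/2$ on each
observation, then this ideal can be met on every class for which inductive
inference is possible, and siding with the greater credence still succeeds.

\paragraph{Future Directions}
For a single class of dimension $d$, regret $O(\sqrt{dT})$ is attainable
\cite{alon}. It would be interesting to know whether an equally elementary
weight can reach this bound, without the factor $\sqrt{\ln(T+1)}$.

\appendix

\section{Examples}

\begin{example}[An uncountable vote]
Let $\cH$ consist of the indicators of single points of $\mathbb R$, so that
$\Ldim(\cH)=1$. The weight $2^{\Ldim(V)-1}$ is $\frac12$ when $|V|=1$ and is
$1$ when $|V|\ge2$. Any observation splits $\cH$ into parts of weights $1$ and
$\frac12$, so the factor $\frac32$ is attained.
\end{example}

\begin{example}[Both terms of the error bound are needed]
Take all functions supported on $d+j$ fixed points, and divide them into $2^j$
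classes of dimension $d$ by their values on the first $j$ points. Contradicting
a deterministic learner at each point forces $d+j$ errors, against a hypothesis
in some $\cH_n$ with $n\le2^j$. This is at least $d_n+\log_2n$ errors.
\end{example}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:agn}}

Lemma~\ref{lem:split} with $\beta=k^2$ gives
\begin{equation}\label{eq:semi}
w_{n,k}(z0)+w_{n,k}(z1)\le w_{n,k}(z).
\end{equation}
The weights of the empty string sum to $(\sum_{j\ge2}j^{-2})^2\le1$. By
\eqref{eq:semi}, the weights of the strings of any fixed length $t$ also sum to
at most $1$. For these strings $0<g_k(z)\le(3/2)^t$, so $a_0$, $a_1$ and all
sums below converge absolutely. Moreover $a_0+a_1>0$, because the labels of any
$h\in\cH$ form a string of positive weight.

Consider the potential
\[
Z_t=\sum_{n,k}\ \sum_{z\in\{0,1\}^t}w_{n,k}(z)\,g_k(z),\qquad Z_0\le1.
\]
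For a bit $b$ we have $|p_t-y_t|-|b-y_t|=(1-2y_t)(p_t-b)$. Expanding the last
factor of each gain therefore gives
\[
Z_t=\sum_{n,k}\ \sum_{z\in\{0,1\}^{t-1}}
\bigl(w_{n,k}(z0)+w_{n,k}(z1)\bigr)g_k(z)
+(1-2y_t)\bigl(a_0p_t+a_1(p_t-1)\bigr).
\]
The first term is at most $Z_{t-1}$ by \eqref{eq:semi}, and the second is zero
by the choice of $p_t$. Hence $Z_T\le1$ for all $T$.

Now fix $h\in\cH_n$ and let $z=(h(x_1),\dots,h(x_T))$. Since $V_z\cap\cH_n$ is
nonempty, and $e^{v-v^2}\le1+v\le e^v$ for $|v|\le\frac12$,
\[
w_{n,k}(z)\ge\frac{e^{-T/k^2}}{(n+1)^2\,k^{2(d_n+1)}},
\qquad
g_k(z)\ge e^{R_T(h)/k-T/k^2}.
\]
Their product is at most $Z_T\le1$. Taking logarithms, for every $k\ge2$,
\begin{equation}\label{eq:regret}
R_T(h)\le\frac{2T}{k}+2k\bigl((d_n+1)\ln k+\ln(n+1)\bigr).
\end{equation}
Put $C=(d_n+1)\ln(T+1)+\ln(n+1)$, so that $C\ge2\ln2>1$. If $T\le C$, then
$R_T(h)\le T\le\sqrt{CT}$. Otherwise $k=\lceil\sqrt{T/C}\,\rceil$ satisfies
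$2\le k\le T$ and $k\le2\sqrt{T/C}$, and \eqref{eq:regret} gives
\[
R_T(h)\le\frac{2T}{k}+2kC\le6\sqrt{CT}.
\]
Finally $C\le(d_n+1+\log_2(n+1))\ln(T+1)$, which gives the stated rate. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}

Take an algorithm and a function $m$ that witness the rate $r$. The classes
$\cH_n=\{h\in\cH:m(h)\le n\}$ cover $\cH$. Suppose that $\cH_n$ shatters a tree
of depth $T\ge1$. Walk down it, at each node choosing a label $y_t$ with
$|p_t-y_t|\ge\frac12$. Each $p_t$ is a function of the preceding data and
$x_t$, so the walk defines fixed sequences $x$ and $y$, which we extend
arbitrarily after round $T$. Some $h\in\cH_n$ agrees with the first $T$ labels,
and hence
\[
T/2\le R_T(h)\le n\,r(T).
\]
This fails for all large $T$, so $\cH_n$ is a Littlestone class. \qed

\end{document}
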